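Claude

*Autonomous unpublished manuscript*

*Article*

# Beyond $O(1/k^2)$: Spectrum-Optimal Complexity of sMABCD/isMABCD Algorithms for Two-Block Composite Convex Optimization

**Abstract**

For two-block composite convex problems, the inexact monotone accelerated block coordinate descent algorithm iMABCD has $O(1/k^2)$ complexity when its tolerances satisfy $\sum_k k\varepsilon_k<\infty$. The constant is governed by a curvature operator $\mathcal H$. We keep the block subproblems and the monotone selection, and we replace the extrapolation rule. The resulting algorithms, sMABCD and isMABCD, exploit the whole spectrum of $\mathcal H$. With exact subproblems, the error is $O(\operatorname{tr}(\mathcal H)/k^3)$ for every $\mathcal H$, and $O(1/k^{2+a})$ when the eigenvalues decay like $i^{-a}$, with dimension-free constants. Inexactness adds only $\frac32\sum_{k/4<i\le k}\varepsilon_i^2$. A matching lower bound shows that, for every $\mathcal H$, the number of exact iterations is optimal among deterministic methods up to an absolute factor.

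**Keywords:** ABCD algorithm; eigenvalue decay; inexact solution; inscribed ellipsoid; lower complexity bound

**MSC:** 65K05; 90C25; 90C60

## 1. Introduction

Many models in imaging, regression and optimal control take the form
$$\min_{w=(u,v)\in\mathbb U\times\mathbb V}\ \theta(w)=h(w)+p(u)+q(v).\tag{1}$$
Here $\mathbb U,\mathbb V$ are Euclidean spaces, $h$ is smooth and convex, and $p,q$ are proper closed convex functions. Block methods minimize a quadratic model first in $u$ and then in $v$. We call this pair of subproblems a *sweep*.

Accelerated block coordinate descent (ABCD) was developed in [1–3]. Chen, Chen and Song [4] combined it with the monotone selection of [5]. Their main theorem, like its non-monotone predecessor [3, Theorem 3], gives
$$\theta(\tilde w^k)-\theta(w^*)\le\frac{2\|\tilde w^0-w^*\|_{\mathcal H}^2+c_0}{(k+1)^2}\tag{2}$$
for nonincreasing tolerances with $\sum_k k\varepsilon_k<\infty$. The operator $\mathcal H$ is defined in Section 2. In the proximal gradient case $\mathcal H=LI$, OptISTA [6] halves the constant and is exactly optimal in high dimension. A better order must therefore use more about $\mathcal H$ than its norm.

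For quadratic objectives, spectral information is known to help. Conjugate gradients pay only an additive price for outlying eigenvalues [7], and Liu et al. [8] obtain faster rates under eigenvalue decay. Their results for non-quadratic objectives, like the quasi-Newton rate in [9], require a Lipschitz Hessian, which (1) does not have. Cutting-plane methods [10] need no smoothness, but their cost is proportional to the dimension. They have been combined with acceleration in [11,12]. The nested scheme of [12] uses cutting planes in a few variables and acceleration in the rest, so the two iteration counts are multiplied.

This paper shows that the two counts can be added, under the hypotheses on $h,p,q$ used in [4]. Let $\sigma_1\ge\dots\ge\sigma_d\ge0$ be the eigenvalues of $\mathcal H$, and put
$$\chi(m)=\max_{1\le r\le d}\big(e^{-m}\sigma_1\cdots\sigma_r\big)^{1/r},\qquad m\ge0.$$
This function decreases from $\chi(0)=\|\mathcal H\|$. Up to constants it is the entropy number of $\mathcal H$ [13]. Our main result, Theorem 2, gives a monotone sequence with
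$$\theta(\bar w^k)-\theta(w^*)\le C\,\frac{\chi(k/352)\,\|\tilde w^0-w^*\|^2}{k^2}+\frac32\sum_{k/4<i\le k}\varepsilon_i^2,$$
where $C$ is an absolute constant. Theorem 3 matches the first term for every $\mathcal H$. The second term shows that $\varepsilon_k=O(k^{-3/2})$ already suffices for $O(1/k^2)$ complexity. Neither the optimal value nor the distance to a solution has to be known. To our knowledge, this spectral characterization is new even for $p=q=0$.

The extrapolation rule builds on the method of inscribed ellipsoids [10,14], to which we add a quadratic penalty and a term that rewards descent. Querying between the best point and a center follows accelerated bundle methods [15]. The treatment of errors draws on inexact oracles [16] and residual corrections [17].

As in [4], complexity is measured in sweeps. The new rule stores past cuts and solves an auxiliary convex program, which we assume is solved exactly. The inexact version uses the residual vectors of the subproblems. Our absolute constants are much larger than the one in (2), and we make no claim about running time.

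Sections 2 and 3 treat exact and inexact sweeps. Section 4 proves the lower bound, and Section 5 concludes.

### Notation Overview

Logarithms are natural, $\log^+x=\log\max\{x,1\}$, and $\|w\|_{\mathcal A}^2=\langle w,\mathcal Aw\rangle$.

**Table 1.** Main notation.

| Symbol | Description |
|---|---|
| $\mathbb W$, $d$ | The space $\mathbb U\times\mathbb V$ and its dimension |
| $\mathcal M$ | A positive definite operator on $\mathbb W$, chosen by the user |
| $\Phi(\mathcal M)$ | $\sum_i\log^+\mu_i$, where $\mu_i$ are the eigenvalues of $\mathcal M^{-1/2}\mathcal H\mathcal M^{-1/2}$ |
| $[w]_{\mathcal M}$ | $\min\{\lVert w+\nu\rVert_{\mathcal M}:\mathcal H\nu=0\}$, which is at most $\lVert w\rVert_{\mathcal M}$ |
| $w^k,\ \tilde z^k,\ \tilde w^k$ | Extrapolated point, output of the sweep, selected point |

Since $\Phi(\lambda I)=\max_{0\le r\le d}\sum_{i\le r}\log(\sigma_i/\lambda)$, we have
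$$\Phi(\chi(m)I)=m.\tag{3}$$

## 2. Spectral Monotone ABCD

This section introduces sMABCD. We show that the metric $\mathcal H$ in (2) can be replaced by any metric $\mathcal M$, at the cost of $O(1+\Phi(\mathcal M))$ additional sweeps.

**Assumption 1** ([3,4])**.** There are self-adjoint positive semidefinite operators $\mathcal Q$ on $\mathbb W$, $\mathcal D_1$ on $\mathbb U$ and $\mathcal D_2$ on $\mathbb V$ with the following properties. The operator $\hat{\mathcal Q}=\mathcal Q+\operatorname{Diag}(\mathcal D_1,\mathcal D_2)$ has diagonal blocks $\hat{\mathcal Q}_{11},\hat{\mathcal Q}_{22}\succ0$, and for all $w,w'$,
$$\tfrac12\|w-w'\|_{\mathcal Q}^2\le h(w)-h(w')-\langle\nabla h(w'),w-w'\rangle\le\tfrac12\|w-w'\|_{\hat{\mathcal Q}}^2.\tag{4}$$

Set $\mathcal H=\operatorname{Diag}(\mathcal D_1,\mathcal D_2+\mathcal Q_{22})$ and $\hat h(w;w')=h(w')+\langle\nabla h(w'),w-w'\rangle+\frac12\|w-w'\|^2_{\hat{\mathcal Q}}$. The exact sweep at $w^k=(u^k,v^k)$ returns $\tilde z^k=(\tilde x^k,\tilde y^k)$, where
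$$\tilde x^k=\arg\min_u\{p(u)+\hat h(u,v^k;w^k)\},\qquad \tilde y^k=\arg\min_v\{q(v)+\hat h(\tilde x^k,v;w^k)\}.\tag{5}$$
Put
$$g^k=\mathcal H(w^k-\tilde z^k),\qquad\gamma_k=\|w^k-\tilde z^k\|_{\mathcal H},\qquad\eta_k=0,\tag{6}$$
and define
$$\ell_k(w)=\theta(\tilde z^k)+\tfrac14\gamma_k^2-\eta_k+\langle g^k,w-w^k\rangle,\qquad f_k=\theta(\tilde w^k)-\sum_{i\le k}\eta_i .\tag{7}$$
We carry the numbers $\eta_k$ along because they will be positive in Section 3.

**Lemma 1** ([3, Lemma 2])**.** *Under Assumption 1,*
$$\ell_k(w)\le\theta(w),\qquad|\langle g^k,w\rangle|\le\gamma_k\|w\|_{\mathcal H},\qquad\forall w\in\mathbb W.\tag{8}$$

This is also the case $\varepsilon_k=0$ of Lemma 5 below. The proofs in this section use no property of the sweep other than (8) and $\eta_k\ge0$.

For $\zeta=(c,\rho,\omega)\in\mathbb W\times\mathbb R^2$, write $\Pi\zeta=c$. Consider the nested polyhedra
$$P_k=\Big\{\zeta:\ \rho\ge0,\ \ \omega\le\rho f_k,\ \ \omega\ge\rho\,\ell_i(\tilde w^0)+\langle g^i,\mathcal M^{-1/2}c\rangle-\gamma_i\ \ (1\le i\le k)\Big\}.$$
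A point $\zeta$ encodes a guess $\tilde w^0+\mathcal M^{-1/2}c/\rho$ of a minimizer and a guess $\omega/\rho$ of the optimal value. The variable $\rho$ absorbs the unknown scale.

For invertible $B$, let $E(\zeta,B)=\{\zeta+B\xi:\|\xi\|\le1\}$. Define
$$\psi(\rho,\beta)=\log(\rho\beta)-\frac2{\rho\beta},\qquad S(\zeta,B)=\log|\det B|-\tfrac12\|\Pi B\|_F^2-\tfrac12\|c\|^2+\tfrac d2,$$
$$V_k=\max\big\{J_k(\zeta,B):=\psi(\rho,\rho f_k-\omega)+S(\zeta,B)\ :\ E(\zeta,B)\subset P_k\big\}.\tag{9}$$
The function $\psi$ is concave on $(0,\infty)^2$. Problem (9) depends on $B$ only through $BB^*$, and it is a convex program when $B$ is taken symmetric positive definite.

> **Algorithm 1** sMABCD for problem (1)
>
> 1. Choose $\tilde w^0\in\operatorname{dom}\theta$ and $\mathcal M\succ0$, and set $w^1=\tilde w^0$. Repeat Steps 2–4 for $k\ge1$.
> 2. Compute $\tilde z^k$ by (5) and $g^k,\gamma_k,\eta_k$ by (6).
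> 3. Let $\tilde w^k$ be whichever of $\tilde z^k,\tilde w^{k-1}$ has the smaller objective value. If $\gamma_k=0$, stop.
> 4. Let $(c,\rho,\omega)$ be the center of an optimal ellipsoid in (9), and set
> $$t_{k+1}=1+\frac{2}{\rho(\rho f_k-\omega)},\qquad \hat w^k=\tilde w^0+\frac{\mathcal M^{-1/2}c}{\rho},\qquad w^{k+1}=\tilde w^k+\frac{\hat w^k-\tilde w^k}{t_{k+1}}.$$

If $\gamma_k=0$, then $\tilde z^k$ is optimal by (8), and we keep the selected point fixed from then on. We therefore assume $\gamma_k>0$ in the analysis.

The constraints in (9) involve only the component of $c$ in $\operatorname{span}\{\mathcal M^{-1/2}g^i\}$. By Fischer's determinant inequality, one may take $c=0$ and $B=I$ on the orthogonal complement. So (9) has $O(k^2)$ unknowns, however large $d$ is.

In the rest of this section, $\Phi=\Phi(\mathcal M)$. We first check that Step 4 is well defined.

**Lemma 2.** *The maximum in (9) is attained, and $V_k\le2\Phi+2.6$.*

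**Proof.** The point $(0,\rho,-\frac12\min_i\gamma_i)$ is interior to $P_k$ for small $\rho>0$, so (9) is feasible.

Take any feasible $(\zeta,B)$ and let $\beta=\rho f_k-\omega$. We have $f_k\le\ell_1(\tilde w^0)-\gamma_1^2/4$ and $\|\mathcal M^{-1/2}c\|_{\mathcal H}\le e^{\Phi/2}\|c\|$. Hence the constraint with $i=1$ gives
$$\gamma_1\sqrt{\rho\beta}\le\beta+\tfrac14\rho\gamma_1^2\le\gamma_1e^{\Phi/2}(1+\|c\|).\tag{10}$$

Express $\Sigma=BB^*$ in the coordinates $(c,\rho,\beta)$, which leaves its determinant unchanged. The last two coordinates are nonnegative on the ellipsoid, so the last two diagonal entries are at most $\rho^2$ and $\beta^2$. If $\Sigma_c$ is the $c$-block, Fischer's inequality gives $\det\Sigma\le\rho^2\beta^2\det\Sigma_c$. Thus
$$J_k(\zeta,B)\le2\log(\rho\beta)-\tfrac12\|c\|^2+\tfrac12\big(\log\det\Sigma_c-\operatorname{tr}\Sigma_c+d\big).\tag{11}$$
The last term is nonpositive, and $4\log(1+x)-x^2/2<2.6$ for $x\ge0$. With (10), this proves the bound.

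On a superlevel set of $J_k$, (10) and (11) show that $c$ and $\Sigma_c$ are bounded and that $\rho,\beta$ stay in a compact subset of $(0,\infty)$. Then $B$ is bounded and $|\det B|$ is bounded away from zero. The superlevel set is therefore compact. $\square$

The next lemma adapts the volume inequality for inscribed ellipsoids [10,14] to our penalized objective.

**Lemma 3.** *Let $(\zeta_0,B_0)$ solve (9). If $E(\zeta_1,B_1)\subset P_k$ does not contain $\zeta_0$, then $J_k(\zeta_1,B_1)\le V_k-\log\frac98$.*

**Proof.** Using the singular value decomposition of $B_0^{-1}B_1$, multiply $B_0$ and $B_1$ on the right by orthogonal matrices so that $B_1=B_0\Lambda$ with $\Lambda$ positive diagonal. Let $\tau$ be the smallest diagonal entry of $\Lambda$. Put
$$\bar\zeta=\tfrac12(\zeta_0+\zeta_1),\qquad y=\zeta_1-\zeta_0,\qquad \bar J=\tfrac12\big(V_k+J_k(\zeta_1,B_1)\big).$$
We construct two feasible ellipsoids centered at $\bar\zeta$.

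The first is $E(\bar\zeta,(B_0+B_1)/2)$, which lies in $P_k$ by convexity. Every term of $J_k$ other than $\log|\det B|$ is concave, so
$$V_k\ge\bar J+\sum_i\log\frac{1+\Lambda_{ii}}{2\sqrt{\Lambda_{ii}}}\ge\bar J+\frac12\log\frac{(1+\tau)^2}{4\tau}.\tag{12}$$

The second is $E(\bar\zeta,\Sigma^{1/2})$ with $\Sigma=B_0\Lambda B_0^*+\frac14yy^*$. Let $\langle a,\cdot\rangle\le b$ be a constraint of $P_k$. Its slacks $s_j=b-\langle a,\zeta_j\rangle$ satisfy $s_j\ge\|B_j^*a\|$ for $j=0,1$. Hence
$$\langle a,\Sigma a\rangle=\langle B_0^*a,B_1^*a\rangle+\tfrac14(s_0-s_1)^2\le\tfrac14(s_0+s_1)^2,$$
which proves feasibility. The quadratic terms satisfy
$$\operatorname{tr}(\Pi\Sigma\Pi^*)+\|\Pi\bar\zeta\|^2=\langle\Pi B_0,\Pi B_1\rangle_F+\tfrac12\sum_{j=0}^1\|\Pi\zeta_j\|^2\le\tfrac12\sum_{j=0}^1\big(\|\Pi B_j\|_F^2+\|\Pi\zeta_j\|^2\big).$$
Since $\|B_1^{-1}y\|>1$, we also have
$$\det\Sigma=|\det B_0\det B_1|\big(1+\tfrac14\|\Lambda^{1/2}B_1^{-1}y\|^2\big)\ge|\det B_0\det B_1|\,(1+\tau/4).$$
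Concavity of $\psi$ now gives
$$V_k\ge\bar J+\tfrac12\log(1+\tau/4).\tag{13}$$

Use (12) if $\tau\le\frac12$ and (13) otherwise. In both cases $V_k\ge\bar J+\frac12\log\frac98$, which is the claim. $\square$

Each sweep either cuts off the current center or lowers $f_k$ enough. Both outcomes reduce the potential.

**Lemma 4.** *For every $k\ge1$, $V_{k+1}\le V_k-\log\frac98$.*

**Proof.** Let $(\zeta,B)$ and $(\zeta',B')$ be the solutions of (9) used at iterations $k$ and $k+1$, with $B,B'$ symmetric positive definite. If $\zeta\notin P_{k+1}$, the claim follows from Lemma 3, since $P_{k+1}\subset P_k$ and $J_{k+1}\le J_k$.

Suppose $\zeta=(c,\rho,\omega)\in P_{k+1}$. Write $t=t_{k+1}$, $\gamma=\gamma_{k+1}$, $\beta=\rho f_k-\omega$ and $\Delta=f_k-f_{k+1}$. The selection step gives $\Delta\ge\theta(\tilde w^k)-\theta(\tilde z^{k+1})+\eta_{k+1}$. Since $\ell_{k+1}$ is affine, (7) and (8) yield
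$$\ell_{k+1}(\hat w^k)=t\,\ell_{k+1}(w^{k+1})-(t-1)\ell_{k+1}(\tilde w^k)\ge f_k-t\Delta+\tfrac14t\gamma^2.$$
The newest constraint reads $\omega\ge\rho\,\ell_{k+1}(\hat w^k)-\gamma$. Using $t\ge2/(\rho\beta)$, we obtain
$$\beta\le\rho t\Delta+\gamma-\tfrac14\rho t\gamma^2\le\rho t\Delta+\frac1{\rho t}\le\rho t\Delta+\frac\beta2.\tag{14}$$

Let $\zeta'=(c',\rho',\omega')$, $\beta'=\rho'f_k-\omega'$ and $x=\rho'/\rho$. The gradient of $\psi$ at $(\rho,\beta)$ is $(t/\rho,t/\beta)$. The pair $(\zeta',B')$ is feasible at iteration $k$, so first-order optimality and concavity of $S$ give
$$S(\zeta',B')-S(\zeta,B)+\frac t\rho(\rho'-\rho)+\frac t\beta(\beta'-\beta)\le0 .$$
The tangent inequality for the concave function $\psi-\log\rho$ gives
$$\psi(\rho',\beta'-\rho'\Delta)\le\psi(\rho,\beta)+\frac t\rho(\rho'-\rho)+\frac t\beta(\beta'-\rho'\Delta-\beta)+\log x-x+1 .$$
Add these two inequalities. By (14), $t\rho'\Delta/\beta\ge x/2$, and therefore
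$$V_{k+1}-V_k\le\log x-\tfrac32x+1\le-\log\tfrac32.\qquad\square$$

We can now bound the error of sMABCD.

**Theorem 1.** *Let Assumption 1 hold, let $w^*$ solve (1), and put $k_0=22\,\Phi(\mathcal M)+57$. Then Algorithm 1 satisfies*
$$f_k-\theta(w^*)\le\frac{576\,[\tilde w^0-w^*]_{\mathcal M}^2}{(k-k_0)^2},\qquad\forall k>k_0.$$
*For exact sweeps, $f_k=\theta(\tilde w^k)$.*

**Proof.** Let $\Gamma=f_k-\theta(w^*)$ and $R=[\tilde w^0-w^*]_{\mathcal M}$. We may assume $\Gamma>0$. Choose $\nu\in\ker\mathcal H$ so that $b=\mathcal M^{1/2}(w^*-\tilde w^0+\nu)$ has norm $R$.

Let $\mathcal T$ have the same eigenvectors as $\mathcal M^{-1/2}\mathcal H\mathcal M^{-1/2}$, with eigenvalues $\max\{1,\mu_i\}^{-1/2}$. Then
$$\det\mathcal T=e^{-\Phi/2},\qquad\|\mathcal T\|_F^2\le d,\qquad\|\mathcal M^{-1/2}\mathcal T\xi\|_{\mathcal H}\le\|\xi\|.$$
Fix $T>0$ and set $\bar\rho=(T\Gamma)^{-1/2}$. As $(\xi,\xi_1,\xi_2)$ ranges over the unit ball of $\mathbb W\times\mathbb R^2$, the formulas
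$$\rho=\bar\rho\,(1+\xi_1/2),\qquad c=\rho b+\mathcal T\xi,\qquad\omega=\rho\,\theta(w^*)+\bar\rho\,\Gamma(1+\xi_2)/4$$
describe an ellipsoid.

This ellipsoid lies in $P_k$. Indeed, $\rho\ge\bar\rho/2$, so $\omega\le\rho f_k$. Moreover, (8) gives $\langle g^i,\nu\rangle=0$ and
$$\rho\,\ell_i(\tilde w^0)+\langle g^i,\mathcal M^{-1/2}c\rangle-\gamma_i=\rho\,\ell_i(w^*)+\langle g^i,\mathcal M^{-1/2}\mathcal T\xi\rangle-\gamma_i\le\rho\,\theta(w^*)\le\omega .$$

At its center, $\rho(\rho f_k-\omega)=3/(4T)$ and $\|c\|=\bar\rho R$. Its matrix satisfies $|\det B|=e^{-\Phi/2}/(8T)$ and $\|\Pi B\|_F^2\le d+\bar\rho^2R^2/4$. Hence
$$V_k\ge-\log\frac{32}3-2\log T-\frac{8T}3-\frac\Phi2-\frac{5R^2}{8T\Gamma}.$$
Combine this with Lemmas 2 and 4 and the inequality $2\log T\le T/3+2\log6-2$ to get
$$(k-1)\log\frac98\le\frac52\Phi+6.56+3T+\frac{5R^2}{8T\Gamma}.$$
The infimum over $T$ of the last two terms is $R\sqrt{7.5/\Gamma}$. Since $1/\log\frac98<8.5$, we conclude that $k\le22\Phi+57+24R/\sqrt\Gamma$. $\square$

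**Remark 1.** Let $\mathcal M$ be $\mathcal H$ plus the orthogonal projector onto $\ker\mathcal H$. Then $\Phi=0$ and $[\cdot]_{\mathcal M}=\|\cdot\|_{\mathcal H}$, so Theorem 1 recovers the exact case of (2) up to absolute constants. If instead $\mathcal M=\sigma_{r+1}I\succ0$, accuracy $\epsilon$ is reached within
$$O\Big(1+\sum_{i\le r}\log\frac{\sigma_i}{\sigma_{r+1}}+\|\tilde w^0-w^*\|\sqrt{\sigma_{r+1}/\epsilon}\Big)$$
sweeps. The $r$ largest eigenvalues thus contribute only an additive term that does not depend on $\epsilon$.

## 3. Inexact Spectral Monotone ABCD

We now admit errors and tune $\mathcal M$ automatically. Following [3,4], an inexact sweep returns $\tilde z^k=(\tilde x^k,\tilde y^k)$ and residuals $\delta_u^k,\delta_v^k$ such that
$$\begin{cases}\tilde x^k=\arg\min_u\{p(u)+\hat h(u,v^k;w^k)+\langle\delta_u^k,u\rangle\},\\ \tilde y^k=\arg\min_v\{q(v)+\hat h(\tilde x^k,v;w^k)+\langle\delta_v^k,v\rangle\},\end{cases}\tag{15}$$
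with $\max\{\|\hat{\mathcal Q}_{11}^{-1/2}\delta_u^k\|,\|\hat{\mathcal Q}_{22}^{-1/2}\delta_v^k\|\}\le\varepsilon_k$. Let
$$a^k=\tilde z^k-w^k+\big(\hat{\mathcal Q}_{11}^{-1}\delta_u^k,\ \hat{\mathcal Q}_{22}^{-1}\delta_v^k\big),$$
and replace (6) by
$$g^k=-\mathcal Ha^k+\big(0,\ \mathcal Q_{12}^*\hat{\mathcal Q}_{11}^{-1}\delta_u^k\big),\qquad\gamma_k=\|a^k\|_{\mathcal H}+\varepsilon_k,\qquad\eta_k=\tfrac32\varepsilon_k^2.\tag{16}$$
Here $\gamma_k=0$ forces $\eta_k=0$, so the stopping test remains valid.

> **Algorithm 2** isMABCD for problem (1)
>
> 1. Choose $\tilde w^0\in\operatorname{dom}\theta$ and tolerances $\varepsilon_k\ge0$, and set $\bar w^0=\tilde w^0$.
> 2. For $n=1,2,4,\dots$, let iterations $k=n,\dots,2n-1$ be a fresh run of Algorithm 1 from $\tilde w^0$ with $\mathcal M=\chi(n/88)I$. Use (15) and (16) in place of (5) and (6).
> 3. After each sweep, let $\bar w^k$ be whichever of $\tilde z^k,\bar w^{k-1}$ has the smaller objective value.

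The residual correction in (16) keeps every cut valid, with a loss that is only quadratic in the tolerance.

**Lemma 5.** *Under Assumption 1, the quantities defined by (7), (15) and (16) satisfy (8).*

**Proof.** Put $s=\tilde z^k-w^k$ and $r=w-w^k$, and drop the index $k$ on $a,g,\delta,\gamma,\varepsilon$. The optimality conditions in (15) are
$$-\nabla_uh(w^k)-\hat{\mathcal Q}_{11}a_u\in\partial p(\tilde x^k),\qquad-\nabla_vh(w^k)-\mathcal Q_{12}^*s_u-\hat{\mathcal Q}_{22}a_v\in\partial q(\tilde y^k).$$
Add the two subgradient inequalities, and use the lower bound in (4) at $w$ and the upper bound at $\tilde z^k$. This gives
$$\theta(w)-\theta(\tilde z^k)\ge\tfrac12\|r\|_{\mathcal Q}^2-\tfrac12\|s\|^2_{\hat{\mathcal Q}}-\langle\hat{\mathcal Q}_{11}a_u,r_u-s_u\rangle-\langle\mathcal Q_{12}^*s_u+\hat{\mathcal Q}_{22}a_v,r_v-s_v\rangle .$$
The terms on the right that do not involve $r$ sum to
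$$\tfrac12\|a_u\|^2_{\hat{\mathcal Q}_{11}}+\tfrac12\|a_v\|^2_{\hat{\mathcal Q}_{22}}-\tfrac12\|a_u-s_u\|^2_{\hat{\mathcal Q}_{11}}-\tfrac12\|a_v-s_v\|^2_{\hat{\mathcal Q}_{22}},$$
and each of the last two squared norms is at most $\varepsilon^2$. From $\|r-(a_u,0)\|^2_{\mathcal Q}\ge0$ we get
$$\tfrac12\|r\|_{\mathcal Q}^2\ge\langle\mathcal Q_{11}a_u,r_u\rangle+\langle\mathcal Q_{12}^*a_u,r_v\rangle-\tfrac12\|a_u\|^2_{\mathcal Q_{11}}.$$
Collecting terms, and using $\gamma^2\le2\|a\|_{\mathcal H}^2+2\varepsilon^2$, we obtain
$$\theta(w)-\theta(\tilde z^k)\ge\langle g,r\rangle+\tfrac12\|a\|_{\mathcal H}^2-\varepsilon^2\ge\langle g,r\rangle+\tfrac14\gamma^2-\tfrac32\varepsilon^2.$$
This is the first inequality in (8).

For the second, let $w=(u,v)$. The Cauchy–Schwarz inequalities for $\mathcal H$ and $\mathcal Q$ give
$$|\langle g,w\rangle|\le\|a\|_{\mathcal H}\|w\|_{\mathcal H}+\|\hat{\mathcal Q}_{11}^{-1}\delta_u\|_{\mathcal Q_{11}}\|v\|_{\mathcal Q_{22}}\le\gamma\|w\|_{\mathcal H}.\qquad\square$$

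This brings us to the main theorem.

**Theorem 2.** *Let Assumption 1 hold, let $w^*$ solve (1), and put $R=[\tilde w^0-w^*]_I\le\|\tilde w^0-w^*\|$. There is an absolute constant $C$ such that, for arbitrary tolerances, the values $\theta(\bar w^k)$ produced by Algorithm 2 are nonincreasing and satisfy*
$$\theta(\bar w^k)-\theta(w^*)\le C\,\frac{\chi(k/352)\,R^2}{k^2}+\frac32\sum_{k/4<i\le k}\varepsilon_i^2,\qquad\forall k\ge1.\tag{17}$$

**Proof.** Monotonicity holds by Step 3. Let $n$ be the largest power of two with $2n-1\le k$, so that $n>k/4$. Put $\lambda=\chi(n/88)\le\chi(k/352)$.

By Lemma 5, Theorem 1 applies to the run occupying iterations $n,\dots,2n-1$. By (3), this run has $k_0=n/4+57$. If $n\ge228$, then $n-k_0\ge n/2$, and hence
$$\theta(\bar w^k)-\theta(w^*)\le\frac{2304\,\lambda R^2}{n^2}+\sum_{i=n}^{2n-1}\eta_i .$$

If $n<228$, use only the first sweep of the run, which is made at $\tilde w^0$. By (8),
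$$\theta(\tilde z^n)-\theta(w^*)\le\gamma_n\|\tilde w^0-w^*\|_{\mathcal H}-\tfrac14\gamma_n^2+\eta_n\le\sigma_1R^2+\eta_n .$$
Here $\sigma_1\le e^{n/88}\lambda\le228^2e^3\lambda/n^2$. In both cases (17) follows from $n>k/4$. $\square$

The same proof works when the algorithm uses any nonincreasing upper bound for $\chi$, which then replaces $\chi$ in (17). The eigenvalues therefore need not be computed.

**Corollary 1.** *In the setting of Theorem 2, the following hold.*

*(a) If $\sigma_i\le Li^{-a}$ for all $i$, with $a>0$, the first term of (17) is at most $C_aLR^2/k^{2+a}$, where $C_a$ depends only on $a$.*

*(b) For every $\mathcal H$, the first term is at most $352\,C\operatorname{tr}(\mathcal H)R^2/k^3$. It is also at most $C\sigma_1R^2k^{-2}\exp\big(-k/(352\operatorname{rank}\mathcal H)\big)$.*

*(c) If $\varepsilon_k=O(k^{-(3+a)/2})$ with $a\ge0$, the second term is $O(1/k^{2+a})$. Under the tolerance hypothesis of (2), it is $o(1/k^3)$.*

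**Proof.** (a) Since $r!\ge(r/e)^r$, we have $\chi(m)\le L\sup_{r>0}e^{-m/r}(e/r)^a=L(a/m)^a$.

(b) Apply this estimate with $\sigma_i\le\operatorname{tr}(\mathcal H)/i$. For the second bound, note that only $r\le\operatorname{rank}\mathcal H$ contributes to $\chi$.

(c) The first claim follows by summation. For the second, a nonincreasing sequence with $\sum_kk\varepsilon_k<\infty$ satisfies $k^2\varepsilon_k\to0$. $\square$

## 4. Lower Complexity Bounds

We now show that the dependence on the spectrum in (17) is optimal. The construction is an anisotropic, multiscale version of the resisting oracle of [18], smoothed by infimal convolution as in [19].

**Theorem 3.** *Let $\mathcal H=\operatorname{Diag}(\mathcal H_1,\mathcal H_2)$ with $\mathcal H_1\succeq0$ and $\mathcal H_2\succ0$, and let $R>0$. Suppose a deterministic method evaluates $h$ and $\nabla h$ at $n$ adaptively chosen points $w^1,\dots,w^n$. Then there is an instance of (1) with $p=q=0$ that satisfies Assumption 1 with this $\mathcal H$, has a minimizer with $\|\tilde w^0-w^*\|\le R$, and satisfies*
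$$\min_{i\le n}\theta(w^i)-\theta(w^*)\ge\frac{\chi(6n)\,R^2}{41\,n^2}.$$

**Proof.** Take $\tilde w^0=0$. Let $w_i$ be the coordinates of $w$ in an orthonormal eigenbasis of $\mathcal H$, and let $x=(\sqrt{\sigma_i}\,w_i)_{\sigma_i>0}$. Let $\mathcal Q$ be the orthogonal projector onto $\ker\mathcal H$. For a finite convex function $F$, set
$$h(w)=\tfrac12\|w\|_{\mathcal Q}^2+\min_y\big\{F(y)+\tfrac12\|x-y\|^2\big\}.$$
Then Assumption 1 holds with $\mathcal D_j=\mathcal H_j$ and $\mathcal Q_{22}=0$.

The answer to a query is determined by $y=\operatorname{prox}_F(x)$ and $F(y)$. We call such a $y$ a *recorded point*. Increasing $F$ without changing its values at recorded points preserves all past answers. We build $F$ in this way, as a maximum of convex pieces.

*Stages.* Put $\lambda=\chi(6n)$ and $I_l=\{i:\sigma_i\ge256^l\lambda\}$ for integers $l\ge0$. By (3), $\sum_l|I_l|\ge6n/\log256\ge n$. Run through the nonempty $I_l$ in decreasing order of $l$. Stage $l$ answers the next $|I_l|$ queries, and we stop after $n$ queries in total. Its parameters are
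$$a=16^la_0,\qquad s=\frac a{4n},\qquad\text{where } a_0=\frac5{16}R\sqrt{\lambda/n}.$$
At the start of a stage we have a center $m$ and a level $b$ such that:

(i) $F(y)<b-10as$ whenever $\|y-m\|_\infty\le10a$;

(ii) $F(y)\ge b+2s\|y-m\|_\infty$ at every recorded point $y$.

Initially $F\equiv-\infty$, $m=0$ and $b=0$.

*One stage.* First add the piece $W(y)=b+2s(\|y-m\|_\infty-5a)$. Number the queries of the stage by $j=0,1,\dots$. At query $j$, with coordinates $x$, choose the index $i_j\in I_l$ that maximizes $|x_i-m_i|$ among those not yet used in this stage. Choose $\varsigma_j\in\{\pm1\}$ with $\varsigma_j(x_{i_j}-m_{i_j})\ge0$. Add the piece
$$L_j(y)=b+s\big(\varsigma_j(y_{i_j}-m_{i_j})-4sj\big),$$
and answer the query using the current $F$. By (ii), these pieces do not change $F$ at points recorded in earlier stages.

Let $y$ be the point recorded at query $j$. We claim that
$$F(y)\ge b-as\qquad\text{and}\qquad F(y)\ge L_{j'}(y)\quad\text{for all }j'>j.\tag{18}$$
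If $\|y-m\|_\infty\ge10a$, both inequalities follow from $W(y)\ge b+s\|y-m\|_\infty$. Otherwise, by (i), the pieces from earlier stages lie below $W$ near $y$. Then $F$ is $2s$-Lipschitz near $y$, and $x-y\in\partial F(y)$ gives $\|x-y\|\le2s$. By the choice of $i_j$,
$$L_j(y)\ge b+s\big(|x_{i_j}-m_{i_j}|-2s-4sj\big)\ge L_{j'}(y).$$
The middle expression is at least $b-4ns^2=b-as$. This proves (18), so all answers remain valid throughout the stage.

*Passing to the next stage.* Let $\mathbf e_i$ be the coordinate vectors, and set
$$m'=m-3a\sum_j\varsigma_j\mathbf e_{i_j},\qquad b'=b-2as,\qquad a'=\frac a{16},\qquad s'=\frac s{16}.$$
The box $\|y-m'\|_\infty\le10a'$ lies inside the old box. On it, $L_j\le b-\frac{19}8as$ and $W\le b-\frac{11}4as$. These bounds, and $b-10as$, are less than $b'-10a's'$. So (i) persists.

For (ii), write $D=\|y-m\|_\infty$. Then
$$b'+2s'\|y-m'\|_\infty\le b-2as+\tfrac s8(D+3a).$$
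The right side is at most $b+2sD$, which handles points from earlier stages. It is at most $b-as$ if $D\le5a$, and at most $W(y)$ if $D\ge5a$. With (18), this handles the new points.

*Conclusion.* After the last stage, $F(m')\le b-3as$, while (ii) gives $F\ge b-2as$ at all recorded points. Add the constant piece $b-3as$. Then $m'$ minimizes $F$, and the corresponding point $w^*\perp\ker\mathcal H$ minimizes $h$. Every query has error at least
$$as\ge\frac{a_0^2}{4n}\ge\frac{\lambda R^2}{41n^2}.$$
Finally, at most $n$ coordinates of $m'$ are nonzero, and
$$|m_i'|\le3a_0\sum_{l:\,i\in I_l}16^l\le\tfrac{16}5a_0\sqrt{\sigma_i/\lambda}=R\sqrt{\sigma_i/n}.$$
Hence $\|w^*\|^2=\sum_i(m_i')^2/\sigma_i\le R^2$. $\square$

**Corollary 2.** *Fix $\mathcal H$, $R>0$ and $\epsilon>0$, and let $N$ be the least positive integer with $\chi(N)R^2/N^2\le\epsilon$. Consider deterministic methods that use one exact sweep and one objective evaluation per iteration. The least number $k\ge1$ of iterations that guarantees error at most $\epsilon$, on all instances with this $\mathcal H$ and $\|\tilde w^0-w^*\|\le R$, lies between two absolute multiples of $N$.*

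**Proof.** Theorem 2 gives the upper bound. When $p=q=0$, a sweep is determined by one gradient. Counting the initial point and the output, $k$ iterations amount to at most $n=2k+2$ queries. Theorem 3 then forces $\chi(7n)R^2/(7n)^2\le\epsilon$, so $N\le7n\le28k$. $\square$

**Remark 2.** The tolerance exponent $3/2$ is also sharp for dimension-free $O(1/k^2)$ bounds. Let $\{\varepsilon_i\}$ be nonincreasing. Take $h=p=0$, $\mathcal Q=0$, $\mathcal H=I$, and let $q$ be $\varepsilon_k$-Lipschitz. Each of the first $k$ sweeps may then return $\tilde z^i=w^i$ with $-\delta_v^i\in\partial q(v^i)$, so the method sees only values and subgradients of $q$. In sufficiently high dimension, every deterministic method making $O(k)$ such queries has worst-case error $\Omega(\varepsilon_kR/\sqrt k)$ [18]. Hence $\varepsilon_k=O(k^{-3/2})$ is necessary.

## 5. Conclusions

Changing the extrapolation rule of monotone ABCD replaces the norm of $\mathcal H$ in the complexity bound by the decreasing spectral quantity $\chi$. The resulting sweep complexity is optimal for every $\mathcal H$ up to an absolute factor. For $O(1/k^2)$ convergence, the tolerance condition relaxes from $\sum_kk\varepsilon_k<\infty$ to the sharp condition $\varepsilon_k=O(k^{-3/2})$. It remains open whether a limited-memory rule can attain the same bounds.
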